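\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dc}{D_{\rm cap}}
\newcommand{\Serv}{{\rm Serv}}

\title{On the Download Size of Fixed-Length PIR Schemes\\ for MDS Coded Non-Colluding Servers at Every Sub-Packetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $M$ records of $L$ symbols each are stored on $N$ non-colluding servers with a linear $[N,K]$ MDS code, and a user retrieves one record privately from answers of fixed length. Xu and Zhang proved that a linear scheme attaining the capacity $\mathcal C$ needs sub-packetization $L\geq Kn^{M-1}$, where $n=N/\gcd(N,K)$, and that this bound is tight. In this paper we treat every multiple $L$ of $K$. For $N\geq 2K$, we show that the optimal download size is $L/\mathcal C+O(1)$. For $K<N<2K$, we show that it is at most $L/\mathcal C+O(1+\sqrt{L(K/N)^M})$. The constants depend only on $N$ and $K$. It follows that the least sub-packetization which closes any fixed fraction $1-\varepsilon\in(0,1)$ of the download gap between rate $1-K/N$ and the capacity is $\Theta((N/K)^M)$, and that the least access number is $\Theta(M(N/K)^M)$. Unless $K$ divides $N$, both are exponentially smaller than at exact capacity. We also extend the lower bounds of Xu and Zhang to nonlinear schemes over prime fields.
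\end{abstract}

\section{Introduction}\label{sec1}
In private information retrieval (PIR), introduced by Chor et al.\ \cite{CGKS}, a user downloads one of $M$ records from $N$ servers so that no single server learns which record is wanted. The \emph{rate} of a scheme is the record size divided by the download size, and the \emph{capacity} $\mathcal C$ is the supremum of the rates. Two further quantities govern the cost of an implementation. The \emph{sub-packetization} $L$ is the number of symbols into which a record is cut, and the \emph{access number} $\omega$ is the number of symbols read by the servers. We recall what is known about their relation to the download size.

{\it Replication-based PIR:} Sun and Jafar determined the capacity \cite{SJ1}. They then proved that the optimal worst-case download size is $\lceil L/\mathcal C\rceil$ for every $L$ \cite{SJ2}. Their scheme concatenates a capacity-achieving scheme of sub-packetization $N^{M-1}$ with short schemes for the remainder. Blackburn et al.\ \cite{BEP} gave general techniques for passing from average to worst-case download. If only the average download is counted, then $L=N-1$ suffices for the capacity \cite{TSC}.

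{\it Coded PIR:} For servers using an $[N,K]$ MDS code, Tajeddine et al.\ \cite{TGR} obtained the rate $1-K/N$ with $L=K(N-K)$. Banawan and Ulukus \cite{BU} proved that $\mathcal C=(1+\frac KN+\cdots+(\frac KN)^{M-1})^{-1}$. Put $n=N/\gcd(N,K)$ and $k=K/\gcd(N,K)$. The work closest to ours is that of Xu and Zhang \cite{XZ}. They showed that, for linear capacity-achieving schemes with answers of fixed length, the least sub-packetization is $Kn^{M-1}$ and the least access number is $MKn^{M-1}$. Later, Zhu et al.\ \cite{ZYQT} and Zhou et al.\ \cite{ZTSL} reached the capacity on average with $L={\rm lcm}(K,N-K)$, by letting the answer lengths depend on the queries. For large $M$, the worst-case rate of their schemes is still $1-K/N$.

We keep the answer lengths fixed, as in \cite{XZ}, and ask what can be achieved when $L$ is not a multiple of $Kn^{M-1}$. The relation between sub-packetization and rate was proposed for further study in \cite{ZX}. The concatenation method of \cite{SJ2} comes within a constant of $L/\mathcal C$ when $K\mid N$, but not otherwise. Indeed, for $L<Kn^{M-1}$ it falls back on the rate $1-K/N$. The download then exceeds $L/\mathcal C$ by an amount of order $L(K/N)^M$, which can be of order $k^M$. We prove three results, in which all implied constants depend only on $N$ and $K$ (and on $\varepsilon$ where it occurs).
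\begin{enumerate}
\item For every multiple $L$ of $K$, there is a linear scheme with download size
\[
D\leq\begin{cases}L/\mathcal C+O(1),& N\geq 2K,\\[2pt] L/\mathcal C+O\big(1+\sqrt{L(K/N)^M}\big),&K<N<2K,\end{cases}
\]
whereas every scheme has $D\geq L/\mathcal C$. For $N\geq3K$ and a field with at least three elements, the excess is less than two symbols per server (Theorem \ref{thm3} and Remark \ref{rem2}).
\item For fixed $\varepsilon\in(0,1)$, the least sub-packetization that obtains a fraction $1-\varepsilon$ of the download saving of the capacity over the rate $1-K/N$ is $\Theta((N/K)^M)$. The least access number is $\Theta(M(N/K)^M)$ (Corollary \ref{cor}). These are smaller than the values in \cite{XZ} by a factor of order $k^M$. For a $[14,10]$ code, the base of the exponential drops from $7$ to $1.4$.
\item Over prime fields, the lower bounds of \cite{XZ} at exact capacity hold for nonlinear schemes as well (Theorems \ref{thm1} and \ref{thm2}).
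\end{enumerate}
We do not know whether the square-root term for $N<2K$ is necessary.

Section \ref{sec2} fixes the model and recalls the converse for the capacity. Sections \ref{sec3} and \ref{sec4} contain the lower bounds. Section \ref{sec5}, the main part of the paper, contains the schemes.

\section{Preliminaries}\label{sec2}
\subsection{Notations and the PIR model}
Throughout, $N>K\geq1$, $M\geq2$ and $[m]=\{1,\dots,m\}$. The records $W_1,\dots,W_M$ are independent and uniform in $\F_q^{K\times\ell}$, so that $L=K\ell$. The columns of a record are called \emph{stripes}. Let $({\bf g}_1,\dots,{\bf g}_N)$ be a generator matrix of an arbitrary $[N,K]$ MDS code over $\F_q$. The server $\Serv^{(i)}$ stores $C^{(i)}_j={\bf g}_i^\tau W_j\in\F_q^{\ell}$ for all $j\in[M]$, where $\tau$ denotes transposition.

\begin{definition}
A \emph{fixed-length PIR scheme}, or simply a \emph{scheme}, works as follows. The user holds $\theta\in[M]$ and a finitely valued random variable $\mathcal S$ independent of the records. The user sends $\Serv^{(i)}$ a query $Q^{(i)}_\theta$ determined by $(\theta,\mathcal S)$. The server returns $A^{(i)}_\theta\in\F_q^{\gamma_i}$, a function of its query and its stored data, where $\gamma_i$ does not depend on the query. We require:
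\begin{itemize}
\item[(1)] {\it Correctness:} $W_\theta$ is a function of $\mathcal S$ and $A^{[N]}_\theta=(A^{(1)}_\theta,\dots,A^{(N)}_\theta)$.
\item[(2)] {\it Privacy:} for each $i$, the distribution of $Q^{(i)}_\theta$ does not depend on $\theta$.
\end{itemize}
The \emph{download size} is $D=\sum_i\gamma_i$. The \emph{access number} $\omega$ is the maximum, over $\theta$ and $\mathcal S$, of the total number of stored symbols on which the answers depend. The scheme is \emph{linear} if a query consists of $\ell\times\gamma_i$ matrices $Q_1,\dots,Q_M$ and the answer is $\sum_jC^{(i)}_jQ_j$.
\end{definition}

Linear schemes in this sense are those of \cite{XZ}. We write
\begin{equation}\label{eq:def}
\rho=\frac KN=\frac kn,\qquad \mu=\ell\rho^M,\qquad D_\infty=\frac{NL}{N-K},\qquad \Dc=\frac L{\mathcal C}=\frac{N(L-K\mu)}{N-K}.
\end{equation}
Thus $D_\infty$ is the download size at rate $1-K/N$, and the capacity saves $D_\infty-\Dc=\frac{NK}{N-K}\mu$ symbols. We use two known schemes. Both work with any linear MDS code.

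\begin{proposition}\label{pro1}
{\rm (a)} There is a linear scheme with $\ell=n^{M-1}$ and $D=\Dc$ {\rm\cite{XZ}}.

{\rm (b)} There is a linear scheme with $\ell=N-K$ and $D=NK$ {\rm\cite[Theorem 1]{TGR}}.
\end{proposition}

Schemes can be run independently on disjoint sets of stripes, and records can be padded with zero stripes.

\subsection{Capacity of coded PIR schemes}
We repeat the converse of \cite{BU}, since we need its equality case.

\begin{lemma}\label{lem1}
Every scheme has $D\geq\Dc$. If $D=\Dc$, then for every $\Gamma\subseteq[N]$ with $|\Gamma|=K$,
\begin{equation}\label{eq:tight}
H(A_1^{[N]}\mid\mathcal S)=D,\qquad H(A_1^{[N]}\mid W_1,\mathcal S)=H(A_1^\Gamma\mid W_1,\mathcal S),
\end{equation}
where entropies are taken to the base $q$.
\end{lemma}
\begin{proof}
Given $\mathcal S$ and any set of records, the answers of any $K$ servers are independent, by the MDS property. By privacy, $H(A^{(i)}_\theta\mid W_{[j]},\mathcal S)$ does not depend on $\theta$. Put $h_j=H(A_j^{[N]}\mid W_{[j]},\mathcal S)$. For $1\leq j<M$,
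\[
h_j\geq\binom NK^{-1}\sum_{|\Gamma|=K}H(A_j^\Gamma\mid W_{[j]},\mathcal S)
=\rho\sum_{i=1}^NH(A_{j+1}^{(i)}\mid W_{[j]},\mathcal S)
\geq\rho H(A_{j+1}^{[N]}\mid W_{[j]},\mathcal S)=\rho(L+h_{j+1}),
\]
where the last step uses correctness. Also $D\geq H(A_1^{[N]}\mid\mathcal S)=L+h_1$ and $h_M=0$. Hence $D\geq L(1+\rho+\cdots+\rho^{M-1})=\Dc$. If $D=\Dc$, all these inequalities are equalities, which gives (\ref{eq:tight}).
\end{proof}

\section{The Lower Bounds on Sub-Packetization}\label{sec3}
\begin{theorem}\label{thm1}
Let $q$ be the $e$th power of a prime. The following hold for all schemes, linear or not.
\begin{itemize}
\item[\rm(1)] If $D<D_\infty$, then $L\geq\frac1n(N/K)^M$.
\item[\rm(2)] If $D=\Dc$, then $n^{M-1}\mid e\ell$. In particular, when $\gcd(e,n)=1$, a capacity-achieving scheme exists if and only if $Kn^{M-1}\mid L$.
\end{itemize}
\end{theorem}

For part (2) we examine one value of the queries at a time, as in \cite{TSC,ZYQT,ZTSL}. The rank computation by which \cite{XZ} obtains $K\mid D-L$ is replaced by a count of possible answers.

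\begin{proof}
(1) Since $D$ is an integer and $D_\infty=nL/(n-k)$, we have $D\leq D_\infty-1/(n-k)$. Lemma \ref{lem1} gives $D\geq D_\infty(1-\rho^M)$. Hence $nL\rho^M\geq1$.

(2) Fix a value of $\mathcal S$ of positive probability. By (\ref{eq:tight}), $A_1^{[N]}$ is uniform on $\F_q^D$. The record $W_1$ is uniform and is a function of $A_1^{[N]}$. So exactly $q^{D-L}$ values of $A_1^{[N]}$ are possible given $W_1=0$. Let $s_i$ be the number of possible values of $A_1^{(i)}$ given $W_1=0$. Under this conditioning, any $K$ answers are independent, and by (\ref{eq:tight}) they determine the others. Therefore
\[
\prod_{i\in\Gamma}s_i=q^{D-L}\qquad\text{whenever }|\Gamma|=K.
\]
As $N>K$, all $s_i$ are equal. Thus $q^{D-L}$ is a $K$th power, and
\[
\frac{e(D-L)}K=\frac{e\ell}{n^{M-1}}\sum_{j=1}^{M-1}k^jn^{M-1-j}
\]
is an integer. The sum is congruent to $k^{M-1}$ modulo $n$, so it is coprime to $n$. Hence $n^{M-1}\mid e\ell$. The existence statement follows by repeating the scheme of Proposition \ref{pro1}(a).
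\end{proof}

\begin{remark}
The formula $\lceil L/\mathcal C\rceil$ of \cite{SJ2} is false for coded servers. For a $[4,2]$ MDS code over $\F_3$ with $M=L=2$ we have $\Dc=3$, while Theorem \ref{thm1} forces $D\geq4$.
\end{remark}

\section{The Lower Bound on Access Number}\label{sec4}
\begin{theorem}\label{thm2}
Every scheme has $\omega\geq ML$. In particular, a capacity-achieving scheme over a prime field has $\omega\geq MKn^{M-1}$.
\end{theorem}
\begin{proof}
We follow \cite{XZ}, with expectations in place of ranks. Let $\theta=j$, and fix $\mathcal S$ and all records other than $W_j$. The accessed symbols of $W_j$ then determine $W_j$, so there are at least $L$ of them. The number of symbols of $W_j$ accessed by one server is a function of its query, so its expectation does not depend on $\theta$. Hence, for any $\theta$, at least $L$ symbols of each record are accessed in expectation. This gives $\omega\geq ML$, and the second claim follows from Theorem \ref{thm1}.
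\end{proof}

\section{General Coded PIR Schemes for Every Sub-Packetization}\label{sec5}
\begin{theorem}\label{thm3}
Let $q\geq3$, and let $L$ be any positive multiple of $K$. There is a linear scheme with $\omega\leq M(2L+N)$ and
\[
D-\Dc<\begin{cases}
2N,& N=2K\text{ or }N\geq3K,\\[2pt]
\dfrac{N(N-K)}{N-2K},&2K<N<3K,\\[8pt]
c\,(1+\sqrt\mu),&K<N<2K,
\end{cases}
\]
where $c$ depends only on $N$ and $K$.
\end{theorem}

In both of our constructions we choose an integer $t$ with $0\leq t\leq\mu$, and each server returns
\begin{equation}\label{eq:P}
P=\Big\lceil\frac{L-Kt}{N-K}\Big\rceil
\end{equation}
symbols. By (\ref{eq:def}), the download size $D=NP$ satisfies
\begin{equation}\label{eq:gap}
D-\Dc<N+\frac{NK}{N-K}(\mu-t).
\end{equation}
The task is to take $t$ close to $\mu$.

\subsection{Examples}
As in \cite{SJ1,BU,XZ}, an answer symbol is a sum with at most one term from each record. The set of records involved is its \emph{type}. Suppose the $N$ servers return sums whose undesired parts form one codeword. Then $K$ of the sums serve to cancel this codeword, and the other $N-K$ can deliver desired symbols.

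\begin{example}
Let $M=3$, $N=5$ and $K=2$, so that the scheme of \cite{XZ} has $L=50$. We take $L=38$. Each server returns one sum of each type of size one, two sums of each type of size two, and three sums of type $\{1,2,3\}$. This makes $12$ symbols. For $\theta=1$, the sums of types $\{2\}$ and $\{1,2\}$ are arranged as follows. Here $a$ stands for some stored symbol of $W_1$, and $b_r$ for the server's symbol of the $r$th stripe of $W_2$.
\[
\begin{array}{|c|c|c|c|c|}\hline
\Serv^{(1)}&\Serv^{(2)}&\Serv^{(3)}&\Serv^{(4)}&\Serv^{(5)}\\\hline
a+b_1&a+b_1&b_1&a+b_1&za+b_1\\
a+b_2&b_2&a+b_2&a+b_2&b_2\\
b_3&a+b_3&a+b_3&b_3&a+b_3\\\hline
\end{array}
\]
Each row gives three equations in $W_1$. The term $za$ is there only for privacy, and the coefficient $z\neq0$ is chosen so that the equations stay independent. The types $\{3\},\{1,3\}$ give $9$ more equations, the types $\{2,3\},\{1,2,3\}$ give $15$, and the type $\{1\}$ gives $5$. The total is $38$. The download size is $60$, which is optimal because $\Dc=59.28$.
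\end{example}

\begin{example}
Let $N=3$ and $K=2$. A row of three sums with a common undesired codeword gives one equation. A row of three sums of type $\{\theta\}$ gives three. If one server returns an unrelated sum while the other two return sums of type $\{\theta\}$, the row still gives two. So when $K\geq2$, the other servers can make up for one server that has too few sums of type $\{\theta\}$. We use this for $N<2K$, where the types are random.
\end{example}

\subsection{Formal description of the general scheme}
A \emph{pattern} is a binary $P\times M$ matrix whose columns have weight at most $\ell$. Its rows list the types of the sums returned by one server. Fix $\theta$, and call a row \emph{single} if its only $1$ is in column $\theta$. Given patterns $X^{(1)},\dots,X^{(N)}$, call $r\in[P]$ \emph{aligned} if their $r$th rows agree outside column $\theta$ and this common part is nonzero. Put
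\[
y_r=\begin{cases}\min\big(N-K,\ \#\{i:X^{(i)}_{r,\theta}=1\}\big),&r\text{ aligned},\\[2pt]
\#\{i:\text{row $r$ of $X^{(i)}$ is single}\},&\text{otherwise}.\end{cases}
\]
The \emph{yield} of the tuple is $\sum_ry_r$.

\begin{lemma}\label{lem2}
Let $q\geq3$. Suppose that for each $\theta$ there is a random tuple of patterns whose yield is always at least $L$, and that the distribution of each $X^{(i)}$ does not depend on $\theta$. Then there is a linear scheme with $D=NP$ and $\omega\leq MN\min(P,\ell)$.
\end{lemma}
\begin{proof}
The user draws the tuple. To each entry $X^{(i)}_{r,j}=1$ we attach a stripe of $W_j$ and a nonzero coefficient, using distinct stripes within each column of each pattern. The $r$th answer symbol $A^{(i)}_r$ of $\Serv^{(i)}$ is the corresponding linear combination of its stored symbols. This gives the stated $D$ and $\omega$.

{\it (1) The undesired records.} For $j\neq\theta$, all coefficients are $1$. The aligned rows with a $1$ in column $j$ receive the stripes $1,2,\dots$, in the same way at all servers. At each server, the other ones of column $j$ receive unused stripes. In an aligned row $r$, the undesired part of $A_r^{(i)}$ is then ${\bf g}_i^\tau{\bf v}_r$, with ${\bf v}_r$ independent of $i$.

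{\it (2) The desired record.} Mark $L$ positions $(i,r)$ with $X^{(i)}_{r,\theta}=1$. Take at most $y_r$ of them in row $r$, and take only single rows when $r$ is not aligned. List the marked positions server by server, and assign the stripes $1,\dots,\ell,1,\dots,\ell,\dots$ along the list, with coefficient $1$. A server has at most $\ell$ marked positions, so each stripe is assigned at $K$ different servers. Give the unmarked ones of column $\theta$ distinct stripes not yet used at their server, and indeterminate coefficients $z_{i,r}$.

{\it (3) Correctness.} For each aligned $r$, choose a set $\Gamma_r$ of $K$ servers with no mark in row $r$. This is possible because $y_r\leq N-K$. For a marked $(i,r)$ in this row, write ${\bf g}_i=\sum_{h\in\Gamma_r}\beta_h{\bf g}_h$ and compute $A_r^{(i)}-\sum_{h\in\Gamma_r}\beta_hA_r^{(h)}$. The undesired records cancel. For any other marked $(i,r)$, take $A_r^{(i)}$ itself. We obtain $L$ linear forms in $W_\theta$, with a coefficient matrix
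\[
T(z)=T_0+\sum_{h,r}z_{h,r}T_{h,r}.
\]
The matrix $T_0$ lists $K$ different code symbols of each stripe, so it is invertible. Each $T_{h,r}$ has rank at most one, since $z_{h,r}$ multiplies one stored symbol. Hence $\det T(z)$ is a nonzero polynomial of degree at most one in each variable. As $|\F_q^*|\geq2$, it is nonzero at some point with all coordinates in $\F_q^*$. The user takes such a point and recovers $W_\theta$. (Such determinant arguments are standard in matrix completion, see \cite{HKM}.)

{\it (4) Privacy.} The user applies this construction to $W_1S_1,\dots,W_MS_M$, where the $S_j$ are independent, uniform, invertible $\ell\times\ell$ monomial matrices. These matrices act transitively on the assignments of distinct stripes and nonzero coefficients to the ones of a column. So, given the tuple, the query of $\Serv^{(i)}$ is uniform among all such assignments for $X^{(i)}$. Its distribution depends only on that of $X^{(i)}$.
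\end{proof}

We fill column $\theta$ by the following \emph{cyclic rule}. Suppose that $\Serv^{(i)}$ needs $s_i\leq R$ ones in a set of $R\geq1$ aligned rows. Arrange the rows in a cycle, and give the servers consecutive arcs of lengths $s_1,\dots,s_N$. With $s=\sum_is_i$, each row is covered $\lfloor s/R\rfloor$ or $\lceil s/R\rceil$ times. The contribution of these rows to the yield is therefore
\begin{equation}\label{eq:cyc}
\min\big(s,\ (N-K)R\big).
\end{equation}

\subsection{Parameters in the scheme for $N\geq2K$}\label{sec5c}
Here we round up the recursion behind the symmetric scheme of \cite{BU}. Lemma \ref{lem2} takes care of the surplus terms.

Put $\lambda=(n-k)/k\geq1$. Let $\eta=0$ if $k=1$, and $\eta=(k-1)/(n-2k)$ otherwise, noting that $n>2k$ when $k>1$. Set
\[
t=\max(0,\lfloor\mu-\eta\rfloor),\qquad \alpha_1=t,\qquad\alpha_{j+1}=\lceil\lambda\alpha_j\rceil\quad(1\leq j<M),
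\]
and $P'=\sum_{j=1}^M\binom Mj\alpha_j$. Rounding adds at most $(k-1)/k=(\lambda-1)\eta$, so $\alpha_{j+1}+\eta\leq\lambda(\alpha_j+\eta)$. If $t>0$, then $t+\eta\leq\mu$ and
\[
(N-K)P'+Kt\leq K(t+\eta)\sum_{j=0}^M\binom Mj\lambda^j=K(t+\eta)\rho^{-M}\leq L.
\]
If $t=0$, then $P'=0$. In both cases $P'\leq P$. Increase $\alpha_M$ by $P-P'$. The inequalities $\alpha_{j+1}\geq\lambda\alpha_j$ still hold, and they say that
\begin{equation}\label{eq:alpha}
N\alpha_{j+1}\geq(N-K)(\alpha_j+\alpha_{j+1}).
\end{equation}

Given $\theta$, build the tuple as follows. Take $t$ rows that are single at all servers. For each nonempty $\Lambda\subseteq[M]\setminus\{\theta\}$, with $j=|\Lambda|$, take $\alpha_j+\alpha_{j+1}$ aligned rows whose support outside column $\theta$ is $\Lambda$. In these rows give each server $\alpha_{j+1}$ ones in column $\theta$ by the cyclic rule. Finally, apply one uniformly random row permutation to all $N$ matrices.

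Each matrix is a uniformly random ordering of $\alpha_{|\Lambda|}$ rows of each nonempty type $\Lambda\subseteq[M]$, whatever $\theta$ is. It is a pattern because $P\leq\lceil K\ell/(N-K)\rceil\leq\ell$. By (\ref{eq:cyc}), (\ref{eq:alpha}) and (\ref{eq:P}), the yield is
\[
Nt+(N-K)(P-t)=(N-K)P+Kt\geq L.
\]
Thus Lemma \ref{lem2} applies, and $\mu-t<1+\eta$.

\subsection{Parameters in the scheme for $K<N<2K$}\label{sec5d}
Now $K\geq2$, $N\geq3$ and $\rho>1/2$. Using every type would take $2^M-1$ rows, far more than $(N/K)^M$. We therefore draw the types at random, as the variable-length schemes of \cite{TSC,ZYQT,ZTSL} do. The difficulty is that the yield must be at least $L$ for every outcome. We couple the patterns so that at most one server has an unfavourable pattern, and the others make up for it.

In this subsection, constants depend only on $N$ and $K$. Let $B\geq2$ be a constant, to be fixed in the proof of Lemma \ref{lem4}. Set
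\[
h=\lceil B\sqrt\mu\,\rceil,\qquad t=\lfloor\mu\rfloor-3h,\qquad p=1-\rho+\frac M{\sqrt L},
\]
and define $P$ by (\ref{eq:P}). We assume $\mu\geq\mu_0$, where $\mu_0\geq1$ is large enough to ensure $t\geq0$. We also assume $M\geq M_0$ for a large constant $M_0$. Recall that $L=K\mu\rho^{-M}$. So as $M\to\infty$, uniformly in $\mu\geq1$ and $0\leq t\leq\mu$,
\begin{equation}\label{eq:lim}
P\to\infty,\qquad\frac\mu P\to0,\qquad p\to1-\rho,\qquad\frac\ell P\to\frac{1-\rho}\rho\in(1-\rho,1).
\end{equation}

Let $\nu$ be the distribution of a binary $P\times M$ matrix with independent rows, where each row has independent Bernoulli$(p)$ entries conditioned on not all being zero. Let $\mathcal X$ be the set of patterns with no zero row. It is nonempty because $M\ell\geq P$. Every server will see $\nu$ conditioned on $\mathcal X$, which does not depend on $\theta$.

Fix $\theta$. The \emph{state} of a matrix is $(x,w)$, where $x$ is the number of single rows and $w\geq x$ is the weight of column $\theta$. Under $\nu$ it has probability $\nu(x,w)=b(x)f_x(w)$. Here $b$ is the distribution ${\rm Bin}(P,\sigma)$ with
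\[
\sigma=\frac{p(1-p)^{M-1}}{1-(1-p)^M}=\frac{(1-p)^{M-1}}{\sum_{j=0}^{M-1}(1-p)^j},
\]
and $f_x$ is the distribution of $x+{\rm Bin}(P-x,p)$. The mean of $f_x$ is $m(x)=pP+(1-p)x$.

We record three estimates. By (\ref{eq:lim}) there is a constant $a>0$ such that
\begin{equation}\label{eq:room}
\ell-m(x)\geq aP\quad(0\leq x\leq2\mu),\qquad P-\ell\geq2\mu.
\end{equation}
Next, (\ref{eq:P}) gives $(1-\rho)P+\rho t\geq L/N$. After decreasing $a$ if necessary,
\begin{equation}\label{eq:mt}
m(t)\geq\frac LN+\frac{M(P-t)}{\sqrt L}\geq\frac LN+aM\sqrt P.
\end{equation}
Finally, $P\geq L(1-\rho^M)/(N-K)$ and $\sigma\geq(1-p)^{M-1}(1-\rho)/(1-\rho^M)$. Bernoulli's inequality gives
\begin{equation}\label{eq:sigma}
\sigma P\geq\frac LN(1-p)^{M-1}\geq\mu\Big(1-\frac{M^2}{\rho\sqrt L}\Big)=\mu-\frac{M^2\rho^{M/2-1}}{\sqrt K}\sqrt\mu\geq\mu-\sqrt\mu.
\end{equation}

For integers $x,x'\in[0,2\mu]$ and $w$, put $\Delta=\max(0,m(x)-w)$ and
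\[
E(x,x',w)=\begin{cases}\mathbb Z\cap\big[m(x')+\frac\Delta2,\ m(x')+\frac\Delta2+\sqrt P\,\big],&\text{if }m(x')+\frac\Delta2+\sqrt P\leq\ell,\\[2pt]\{\ell\},&\text{otherwise}.\end{cases}
\]
The other servers will use weights from this set to offset a shortfall $\Delta$ at one server.

\begin{lemma}\label{lem3}
There are finite constants $J_0,J_1,\dots$, independent of $B$ and tending to $0$, such that for all integers $x,x'\in[0,2\mu]$ and $s\geq0$,
\[
\sum_{w:\ \Delta\geq s\sqrt P}\frac{f_x(w)}{f_{x'}(E(x,x',w))}\leq J_s.
\]
\end{lemma}
\begin{proof}
Since $\rho>1/2$, we can fix constants with
\[
\frac1{4\rho(1-\rho)}<c_1<c_2<c_3<\frac1{2(1-\rho)}.
\]
For $0<j<R$, the standard estimate of binomial coefficients \cite[Ch.\ 10, Lemma 7]{MS} gives
\[
\Pr[{\rm Bin}(R,p)=j]\geq(2R)^{-1/2}\exp\big(-R\cdot{\rm KL}(j/R\,\|\,p)\big).
\]
The binary relative entropy satisfies ${\rm KL}(y\|p)\leq(y-p)^2/(p(1-p))$. Write $E=E(x,x',w)$ and $v=\Delta/\sqrt P$. By (\ref{eq:room}), every $w'\in E$ satisfies $x'<w'<P$ and $0\leq w'-m(x')\leq(v+2)\sqrt P/2$. Taking $R=P-x'$ and using (\ref{eq:lim}), we get
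\[
f_{x'}(w')\geq(2P)^{-1/2}\exp(-c_1(v+2)^2).
\]
In the first case of the definition of $E$, we have $|E|\geq\sqrt P/2$. In the second case, (\ref{eq:room}) gives $v\geq2a\sqrt P-2\geq a\sqrt P$, so that $P^{-1/2}\geq a/v$. As $c_1<c_2$, in both cases
\[
f_{x'}(E)\geq c_0\exp(-c_2v^2)
\]
for a constant $c_0>0$. On the other hand, for each integer $j\geq0$, the Chernoff bound shows that the event $v\geq j$ has $f_x$-probability at most $\exp(-j^2/(2p))\leq\exp(-c_3j^2)$. Grouping the terms by $j=\lfloor v\rfloor$, we may take
\[
J_s=c_0^{-1}\sum_{j\geq s}\exp\big(c_2(j+1)^2-c_3j^2\big).
\]
The series converges because $c_2<c_3$. Only $0\leq t\leq\mu$ was used, so the constants do not depend on $B$.
\end{proof}

Consider the states with $w\leq\ell$. Call such a state \emph{good} if $x\geq t$ and $w\geq L/N$, and \emph{bad} otherwise. A good state $(x',w')$ is a \emph{partner} of $(x,w)$ if
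\begin{equation}\label{eq:partner}
0\leq x'-x\leq P-w,\qquad x+(K-1)x'\geq Kt,\qquad w+(N-1)w'\geq L.
\end{equation}
Every good state is a partner of itself.

\begin{lemma}\label{lem4}
For suitable constants $B$ and $M_0$, each bad state $\zeta$ has a probability distribution $\kappa(\zeta,\cdot)$ on its partners such that
\begin{equation}\label{eq:load}
\sum_{\zeta\ {\rm bad}}\nu(\zeta)\kappa(\zeta,\zeta')\leq\frac{\nu(\zeta')}N\qquad\text{for every good state }\zeta'.
\end{equation}
\end{lemma}
\begin{proof}
Take $B=\max(2,\sqrt{NJ_0})$. There are two kinds of bad states $\zeta=(x,w)$. We show that each kind contributes at most $\nu(\zeta')/(2N)$ to (\ref{eq:load}).

{\it (1) States with $x<t$.} Put $u=t+h$ and $x'=2u-x$, so that $t<x'\leq2\mu$. Draw $w'$ from $f_{x'}$ conditioned on $E(x,x',w)$. Then $\ell\geq w'\geq m(x')\geq m(t)\geq L/N$, so $(x',w')$ is good.

The first condition in (\ref{eq:partner}) follows from (\ref{eq:room}). The second follows from $x+x'\geq2t$, $x'\geq t$ and $K\geq2$. The third is clear if $w'=\ell$, because $N-1\geq K$. Otherwise, since $N\geq3$ and $m$ is affine and increasing,
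\begin{equation}\label{eq:wsum}
w+(N-1)w'\geq m(x)-\Delta+(N-1)\Big(m(x')+\frac\Delta2\Big)\geq m(x)+(N-1)m(x')\geq Nm(t)\geq L.
\end{equation}

The value $x'$ determines $x$. By Lemma \ref{lem3}, the contribution to (\ref{eq:load}) is therefore at most $\nu(\zeta')J_0\,b(x)/b(x')$. Write $x=u-j$ and $x'=u+j$, where $j>h$. We have $\frac{b(i+1)}{b(i)}=\frac\sigma{1-\sigma}\cdot\frac{P-i}{i+1}$. Pairing the factors with $i=u-\frac12\pm y$ gives
\[
\frac{b(x')}{b(x)}=\prod_{y=\frac12,\frac32,\dots,j-\frac12}\frac{\sigma^2}{(1-\sigma)^2}\cdot\frac{(P-u+\frac12)^2-y^2}{(u+\frac12)^2-y^2}
\geq\Big(\frac{\sigma(P-u+\frac12)}{(1-\sigma)(u+\frac12)}\Big)^{2j},
\]
where we used $P-u\geq u$. By (\ref{eq:sigma}) and $u\leq\mu-2h$, we have $\sigma P-(u+\frac12)\geq2h-\sqrt\mu-\frac12\geq h$. In particular $P-u+\frac12\geq(1-\sigma)P$. Hence
\[
\frac{b(x')}{b(x)}\geq\Big(\frac{\sigma P}{u+\frac12}\Big)^{2j}\geq\Big(1+\frac h\mu\Big)^{2h}\geq\frac{2h^2}\mu\geq2NJ_0,
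\]
as required.

{\it (2) States with $x\geq t$ and $w<L/N$.} Put $x'=x$, and draw $w'$ from $f_t$ conditioned on $E(t,t,w)$. Then $\ell\geq w'\geq m(t)\geq L/N>w\geq x$, so $(x,w')$ is a good state. The first two conditions in (\ref{eq:partner}) are clear. The third follows as in (1), with $t$ in place of both $x$ and $x'$ in (\ref{eq:wsum}).

For $i\geq x$, the ratio $\frac{f_x(i+1)}{f_x(i)}=\frac p{1-p}\cdot\frac{P-i}{i+1-x}$ increases with $x$. So $f_x(w)/f_x(w')\leq f_t(w)/f_t(w')$. The contribution to (\ref{eq:load}), divided by $\nu(x,w')$, is thus at most
\[
\sum_{x\leq w<L/N}\frac{f_x(w)}{f_x(w')}\cdot\frac{f_t(w')}{f_t(E(t,t,w))}\leq\sum_{w<L/N}\frac{f_t(w)}{f_t(E(t,t,w))}\leq J_{\lfloor aM\rfloor},
\]
by (\ref{eq:mt}) and Lemma \ref{lem3}. This is at most $1/(2N)$ when $M_0$ is large.
\end{proof}

\begin{proposition}\label{pro2}
For $\mu\geq\mu_0$, $M\geq M_0$ and each $\theta$, there is a random tuple of patterns whose yield is always at least $L$, and in which every $X^{(i)}$ has the distribution $\nu$ conditioned on $\mathcal X$.
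\end{proposition}
\begin{proof}
The \emph{outer part} of a row or a matrix is what remains after deleting column $\theta$. Let $\xi$ be the distribution of $M-1$ independent Bernoulli$(p)$ bits conditioned on not all being zero. Given the state $(x,w)$, the distribution $\nu$ is described as follows. The single rows form a uniform $x$-set. The other rows have independent outer parts with distribution $\xi$. Independently of the outer parts, a uniform $(w-x)$-subset of these rows has a $1$ in column $\theta$.

{\it (1) A basic experiment.} Let $\zeta'=(x',w')$ be a partner of $\zeta=(x,w)$, and let $i\in[N]$. Define a random tuple $\mathcal T(i,\zeta,\zeta')$ as follows. Partition $[P]$ uniformly into sets $I_1,I_2,I_3$ of sizes $x$, $x'-x$ and $P-x'$.
\begin{itemize}
\item The rows in $I_1$ are single at all servers.
\item The rows in $I_2$ are single at all servers except $\Serv^{(i)}$. There they have a $0$ in column $\theta$ and independent outer parts drawn from $\xi$.
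\item The rows in $I_3$ are aligned, with independent outer parts drawn from $\xi$. Order them uniformly at random, independently of the outer parts. Fill column $\theta$ by the cyclic rule, with $w-x$ ones for $\Serv^{(i)}$ and $w'-x'$ ones for each other server. Note that $w-x\leq P-x'$ by (\ref{eq:partner}).
\end{itemize}
Then $X^{(i)}$ has the distribution $\nu$ given $\zeta$, and each other matrix has the distribution $\nu$ given $\zeta'$. The outer parts of the other matrices are entrywise at most that of $X^{(i)}$. So all the matrices lie in $\mathcal X$ whenever $X^{(i)}$ does. By (\ref{eq:cyc}), the yield is
\begin{align*}
&x+(N-1)x'+\min\big(w-x+(N-1)(w'-x'),\ (N-K)(P-x')\big)\\
&\qquad=\min\big(w+(N-1)w',\ (N-K)P+x+(K-1)x'\big).
\end{align*}
This is at least $L$ by (\ref{eq:partner}) and (\ref{eq:P}).

{\it (2) Tuples with one bad state.} Add up the distributions of $\mathcal T(i,\zeta,\zeta')$ over all $i$, all bad $\zeta$ and all partners $\zeta'$, with weights $\nu(\zeta)\kappa(\zeta,\zeta')$. Discard the outcomes with $X^{(i)}\notin\mathcal X$. This gives a measure on $\mathcal X^N$. On the members of $\mathcal X$ with a bad state, each of its marginals equals $\nu$.

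Let $\varphi$ be the restriction of one marginal to the members of $\mathcal X$ with a good state. It arises from the $N-1$ choices of $i$ other than the server in question, so $\varphi\leq\nu$ by (\ref{eq:load}). Since $w\leq\ell$, whether an outcome is discarded depends only on the outer parts. Given all outer parts, each server other than $\Serv^{(i)}$ receives a uniform $(w'-x')$-subset of $I_3$. Hence $\varphi$ is the same for all servers, and $\varphi(X)$ depends only on the outer part of $X$ and the weight of its column $\theta$. The value $\nu(X)$ also depends only on these two data.

{\it (3) The remaining tuples.} Add up the distributions of $\mathcal T(1,\zeta,\zeta)$ over all good $\zeta$, with weights $\nu(\zeta)$. In every outcome, the $N$ matrices have the same outer part and the same state. Discard the outcomes outside $\mathcal X^N$. Multiply the mass of each remaining outcome by $1-\varphi(X^{(i)})/\nu(X^{(i)})$, which by (2) is nonnegative and independent of $i$. Each marginal of the resulting measure equals $\nu-\varphi$ on the members of $\mathcal X$ with a good state, and vanishes elsewhere.

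The sum of the measures in (2) and (3) has all marginals equal to the restriction of $\nu$ to $\mathcal X$. Dividing it by $\nu(\mathcal X)$ gives the required distribution.
\end{proof}

\subsection{Properties of the schemes}
\begin{proof}[Proof of Theorem \ref{thm3}]
Let $N\geq2K$, and apply Lemma \ref{lem2} to the patterns of Section \ref{sec5c}. Then $\omega\leq MNP\leq M(2L+N)$. By (\ref{eq:gap}),
\[
D-\Dc<N+\frac{NK}{N-K}(1+\eta).
\]
If $k=1$, the right side is at most $2N$. If $k>1$, then $1+\eta<(N-K)/(N-2K)$. The right side is then less than $N(N-K)/(N-2K)$, which is at most $2N$ when $N\geq3K$.

Now let $K<N<2K$. The servers store $MN\ell<2ML$ symbols in all, so the bound on $\omega$ holds. Suppose that $\mu\geq\mu_0$ and $M\geq M_0$. Then Proposition \ref{pro2} and Lemma \ref{lem2} give a scheme with $\mu-t<3B\sqrt\mu+4$, and (\ref{eq:gap}) proves the claim.

Otherwise, write $\ell=\ell_1+\ell_2$ with $n^{M-1}\mid\ell_1$ and $0\leq\ell_2<n^{M-1}$. Use Proposition \ref{pro1}(a) on $\ell_1$ stripes. Use Proposition \ref{pro1}(b) on the other stripes, padded to a multiple of $N-K$. Then
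\[
D-\Dc<NK+\frac{NK}{N-K}\,\ell_2\rho^M,
\]
and $\ell_2\rho^M\leq\min(\mu,n^M)\leq\max(\mu_0,n^{M_0})$, which is a constant.
\end{proof}

\begin{remark}\label{rem2}
For $q=2$, regard two stripes as one stripe over $\F_4$. The generator matrix remains MDS over $\F_4$. Apply Theorem \ref{thm3} to $\lfloor\ell/2\rfloor$ such stripes, and Proposition \ref{pro1}(b), with padding, to a leftover stripe if there is one. The result is a binary linear scheme with $\omega\leq M(2L+3N)$. Its excess $D-\Dc$ is at most $NK$ plus twice the bound in Theorem \ref{thm3}.
\end{remark}

\begin{corollary}\label{cor}
Fix $N>K\geq1$ and $0<\varepsilon<1$. Among all fixed-length schemes with
\begin{equation}\label{eq:eps}
D\leq\Dc+\varepsilon(D_\infty-\Dc),
\end{equation}
the least sub-packetization is $\Theta((N/K)^M)$ and the least access number is $\Theta(M(N/K)^M)$. The constants depend only on $N$, $K$ and $\varepsilon$. A single linear scheme attains both orders.
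\end{corollary}
\begin{proof}
Condition (\ref{eq:eps}) implies $D<D_\infty$, so the lower bounds follow from Theorem \ref{thm1}(1) and Theorem \ref{thm2}. Recall that $D_\infty-\Dc=\frac{NK}{N-K}\mu$. By Theorem \ref{thm3} and Remark \ref{rem2}, there is a constant $c'=c'(N,K)$ such that our schemes satisfy (\ref{eq:eps}) whenever $\mu\geq c'\varepsilon^{-2}$. (For $N\geq2K$, it is enough that $\mu\geq c'\varepsilon^{-1}$.) Take $\ell=\lceil c'\varepsilon^{-2}(N/K)^M\rceil$, and use $\omega\leq M(2L+3N)$.
\end{proof}

\section{Conclusions}\label{sec6}
We studied fixed-length PIR from $[N,K]$ MDS coded non-colluding servers at every sub-packetization. The value $Kn^{M-1}$ found by Xu and Zhang is the cost of meeting the capacity exactly, and over prime fields nonlinear schemes do not avoid it. Any fixed fraction below one of the saving over the rate $1-K/N$ is already available at sub-packetization of order $(N/K)^M$, and this order is optimal. For $N\geq2K$ we determined the optimal download size up to an additive constant independent of $M$ and $L$. For $K<N<2K$ our bounds on the download size differ by $O(1+\sqrt{L(K/N)^M})$. Whether a bounded excess is possible in that range remains open.

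\begin{thebibliography}{99}
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. J. ACM, 1998.
\bibitem{SJ1} H. Sun, S. A. Jafar. The capacity of private information retrieval. IEEE Trans. Inf. Theory, 2017. arXiv:1602.09134.
\bibitem{SJ2} H. Sun, S. A. Jafar. Optimal download cost of private information retrieval for arbitrary message length. IEEE Trans. Inf. Forensics Security, 2017. arXiv:1610.03048.
\bibitem{BEP} S. R. Blackburn, T. Etzion, M. B. Paterson. PIR schemes with small download complexity and low storage requirements. arXiv:1609.07027.
\bibitem{TSC} C. Tian, H. Sun, J. Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. IEEE Trans. Inf. Theory, 2019. arXiv:1808.07536.
\bibitem{TGR} R. Tajeddine, O. W. Gnilke, S. El Rouayheb. Private information retrieval from MDS coded data in distributed storage systems. IEEE Trans. Inf. Theory, 2018. arXiv:1602.01458.
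\bibitem{BU} K. Banawan, S. Ulukus. The capacity of private information retrieval from coded databases. IEEE Trans. Inf. Theory, 2018. arXiv:1609.08138.
\bibitem{XZ} J. Xu, Z. Zhang. On sub-packetization and access number of capacity-achieving PIR schemes for MDS coded non-colluding servers. Sci. China Inf. Sci., 2018. arXiv:1712.02466.
\bibitem{ZYQT} J. Zhu, Q. Yan, C. Qi, X. Tang. A new capacity-achieving private information retrieval scheme with (almost) optimal file length for coded servers. arXiv:1903.06921.
\bibitem{ZTSL} R. Zhou, C. Tian, H. Sun, T. Liu. Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size. arXiv:1903.08229.
\bibitem{ZX} Z. Zhang, J. Xu. Capacity-achieving PIR schemes with optimal sub-packetization. arXiv:1710.11370.
\bibitem{HKM} N. J. A. Harvey, D. R. Karger, K. Murota. Deterministic network coding by matrix completion. Proc. SODA, 2005.
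\bibitem{MS} F. J. MacWilliams, N. J. A. Sloane. The Theory of Error-Correcting Codes. North-Holland, 1977.
\end{thebibliography}

\end{document}
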